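# One Batch Suffices: Provable Policy Learning under Multi-Step Completeness and Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate modified policy iteration can be analyzed under multi-step completeness, which asks that the function class be closed under the $m$-fold Bellman operator of every policy. The method draws new on-policy rollouts at each iteration. We show that one fixed batch suffices to compete with every policy that the batch covers, for an arbitrary function class and with polynomial sample complexity. If the batch comes from the discounted occupancy measure of a known behavior policy, single transitions are enough, and the only representation assumption is that every $Q^\pi$ is realizable. For an arbitrary sampling distribution, behavior rollouts of length $m$ are enough. This length is sharp: with rollouts of length $m-1$, even a fully adaptive learner has no sample bound independent of the number of states.

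## 1 Introduction

Batch reinforcement learning (batch RL) seeks a good policy from a fixed dataset. Its classical analysis [2, 3] needs two conditions. The function class must be closed under one Bellman update, and the sampling distribution $\tau$ must have a small concentrability coefficient

$$C_{\rm all}=\sup_{j\ge0}\ \sup_{\pi_0,\dots,\pi_j}\Big\|\frac{d\,\mathrm{Law}(s_j,a_j)}{d\tau}\Big\|_\infty. \tag{1}$$

Yu, Yang, Wang and Wang [1] aim to avoid the supremum over policies in (1). They study approximate modified policy iteration [4] with a class closed under $(T_\pi)^m$ for all policies $\pi$. Their guarantee holds in supremum norm, but it needs a smooth class and a sampling density bounded below. Moreover, for $1<m<\infty$, every iteration runs the current policy in the environment. Replacing those rollouts by importance weighting can cost a factor $|\mathcal A|^{m-1}$. Is this interaction necessary, and can the supremum over policies be removed for general classes?

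Known results without one-step completeness are largely negative. Foster et al. [5] show that realizability of every $Q^\pi$ and a bound on (1) do not suffice. Jia et al. [6] prove exponential lower bounds for policy evaluation from trajectories when only the target policy is realizable. Liu et al. [7] show that $Q^*$-realizability and completeness do not suffice under partial coverage.

Positive results use stronger coverage [8], or models or estimates of density ratios [9, 10]. The closest work is that of Tkachuk et al. [11, 12]. They obtain polynomial bounds when every $Q^\pi$ is *linear*, the data are *complete trajectories*, and *all policies* are covered.

We make three contributions.

1. We remove these three restrictions together when the behavior policy is known. Independent transitions from its discounted occupancy measure suffice to compete with any covered policy, for any class that realizes all $Q^\pi$. Thus the barrier of [5] disappears for such data.
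2. When the behavior policy is unknown, we remove linearity and the need for complete trajectories, under all-policy coverage.
3. For arbitrary $\tau$, we identify the rollout length that $m$-step completeness requires. Length $m$ suffices without adaptivity, and length $m-1$ fails with full adaptivity.

The results are statistical. Our algorithms search exhaustively over a finite net, and their guarantees concern the return from a given initial distribution.

## 2 Background

### 2.1 Reinforcement Learning

Consider an MDP with a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$. The initial distribution $\nu$ is known. Put $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. Rewards lie in $[0,1-\gamma]$ and have mean $r$, so values lie in $[0,1]$. Policies are stationary and randomized unless stated otherwise.

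Write $\mu(f)=\int f\,d\mu$ and

$$(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad P_\pi f=P(\pi f),\qquad T_\pi f=r+\gamma P_\pi f.$$

The fixed point of $T_\pi$ is $Q^\pi$, and the return is $J(\pi)=\nu(\pi Q^\pi)$. Let $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$ be the state occupancy from $\nu$. Telescoping gives the performance difference identity [13]: for bounded $V$ and $Q=r+\gamma PV$,

$$J(\pi)-\nu(V)=H\,d^\pi(\pi Q-V). \tag{2}$$

### 2.2 Multi-Step Completeness and Batch Data

A nonempty class $\mathcal F_0$ of functions $\mathcal X\to[0,1]$ is *$m$-step complete* if $(T_\pi)^mf\in\mathcal F_0$ for all $f\in\mathcal F_0$ and all $\pi$.

A *rollout of length $\ell$* starts at $x_0=(s_0,a_0)\sim\tau$ and records

$$x_0,R_0,\ x_1,R_1,\ \dots,\ x_{\ell-1},R_{\ell-1},\ s_\ell.$$

A *batch* consists of $n$ independent rollouts in which all actions after $a_0$ follow one behavior policy $b$. The learner need not know $\tau$. We write $\|\cdot\|_\tau$ for the $L^2(\tau)$ norm and set

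$$Df(s,a)=f(s,a)-(bf)(s).$$

## 3 Policy Selection from One Batch

The algorithms consider policies that follow $b$ except where the choice of action appears to matter. Their parameters are $\eta,\zeta\in(0,1]$ and an integer $K\ge1$. Put $\kappa=\eta/(4H)$ and $\beta=1-\gamma^\ell$.

### 3.1 Function Classes

Let $\mathcal F$ be a finite class of measurable functions $\mathcal X\to[0,1]$. With $[\cdot]_H$ denoting truncation to $[-H,H]$, define error functions and test functions by

$$\mathcal E=\big\{[f_1-f_2-(f_3-f_4)/\kappa]_H:f_i\in\mathcal F\big\},\qquad 
\mathcal W=\mathcal E\cup\big\{[(e-e')/\beta]_H:e,e'\in\mathcal E\big\}.$$

We take $|\mathcal F|\ge2$. Then $0\in\mathcal E$, $|\mathcal E|\le|\mathcal F|^4$ and $|\mathcal W|\le|\mathcal F|^9$.

For $z\in\mathbb R^{\mathcal A}$, define a smoothed and shifted version of $(\max_a z_a)_+$ by

$$\sigma(z)=\eta\log\Big(\frac1A\sum_a \exp(z_a/\eta)\Big),\qquad \theta(t)=\min\{1,(t/\eta-1)_+\},\qquad \psi(z)=\int_{-\infty}^{\sigma(z)}\theta(t)\,dt.$$

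The entries of $\nabla\psi$ are nonnegative and sum to at most one. Given a function $g$ and a penalty $\lambda\ge0$ on $\mathcal X$, define at each state

$$\omega_{g,\lambda}=\nabla\psi(Dg-\lambda),\qquad \pi_{g,\lambda}=\omega_{g,\lambda}+\big(1-\|\omega_{g,\lambda}\|_1\big)\,b. \tag{3}$$

For every $f$ we have $(\pi_{g,\lambda}-b)f=\langle\omega_{g,\lambda},Df\rangle$, where the inner product is over actions. The candidate policies are

$$\Pi=\Big\{\pi_{g,\lambda}:\ g\in\mathcal F,\ \lambda=\frac1K\sum_{i=1}^K|De_i|,\ e_i\in\mathcal E\Big\}.$$

### 3.2 Implementation with a Known Behavior Policy

For each rollout, form the sum of temporal differences

$$Z_{\pi,f}=\sum_{t<\ell}\gamma^t\big(f(x_t)-R_t-\gamma(\pi f)(s_{t+1})\big).$$

As in [14], it uses no importance weights. Let $\mathbb E_n$ denote the batch average. We say that $f$ *passes for* $\pi$ if

$$\mathbb E_n\Big[w(x_0)Z_{\pi,f}-\frac\beta8w(x_0)^2\Big]\le2\beta\zeta^2\qquad\text{for all }w\in\mathcal W. \tag{4}$$

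**Algorithm 1.**

1. For each $\pi\in\Pi$, compute $\underline J(\pi)=\min\{\nu(\pi f):f\in\mathcal F\text{ passes for }\pi\}$.
2. Output a maximizer $\widehat\pi$ of $\underline J$.

The pessimistic selection rule follows [15, 16]. In both algorithms, the output is arbitrary if some candidate has no passing function.

### 3.3 Implementation with an Unknown Behavior Policy

Let $\ell=1$, and suppose the next action $a_1\sim b$ is also recorded. For $g\in\mathcal F$, let $\pi_g$ be greedy for $g$ where $\max_ag-\min_ag>2\eta$, and equal to $b$ elsewhere. At the latter states, replace $(\pi_gf)(s_1)$ in $Z_{\pi_g,f}$ by $f(s_1,a_1)$. The test (4) can then be computed without knowing $b$.

**Algorithm 2.**

1. For each $g\in\mathcal F$, compute $\rho(g)=\max\{(\mathbb E_n(f-g)^2(x_0))^{1/2}:f\in\mathcal F\text{ passes for }\pi_g\}$.
2. Output the greedy policy of a minimizer of $\rho$.

## 4 Theoretical Results

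**Assumption 1.** For every policy $\pi$, some $f\in\mathcal F$ satisfies $\|f-Q^\pi\|_\infty\le\xi$.

**Assumption 2.** One of the following holds.

- **(S)** $\ell=1$ and $\gamma\,\tau P_b\le\tau$.
- **(M)** $\ell=m$, and for every $f\in\mathcal F$ some $f'\in\mathcal F$ satisfies $\|f'-(T_b)^mf\|_\infty\le\xi$.

If $\mathcal F_0$ is $m$-step complete, its closure contains every $Q^\pi=\lim_k(T_\pi)^{mk}f$. Hence any finite $\xi$-net $\mathcal F\subset\mathcal F_0$ satisfies Assumption 1, and satisfies (M) when $\ell=m$. Condition (S) places no restriction on $\mathcal F$. It holds when $\tau$ is a stationary distribution or a discounted occupancy measure of $b$.

To measure coverage, put $\mu^\pi=d^\pi\otimes\frac{\pi+b}2$ and

$$C(\pi)=\Big\|\frac{d\bar\mu^\pi}{d\tau}\Big\|_\tau^2,\qquad
\bar\mu^\pi=\begin{cases}\mu^\pi&\text{under (S)},\\ \beta\sum_{k\ge0}\gamma^{mk}\mu^\pi P_b^{mk}&\text{under (M)}.\end{cases}$$

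Set $C(\pi)=\infty$ if the density does not exist. Always $1\le C(\pi)\le C_{\rm all}$.

Under (S), if the actions in $\tau$ follow $b$, then $C(\pi)$ is at most the usual single-policy coefficient $\|d(d^\pi\otimes\pi)/d\tau\|_\infty$. Under (M), it also measures coverage of running $\pi$ and then switching to $b$. Neither definition takes a supremum over policies.

**Theorem 3 (one batch suffices).** *Suppose Assumptions 1 and 2 hold, and*

$$\xi\le\frac{\eta\zeta}{160H^2},\qquad n\ge\frac{20H^2L}{\zeta^2},\qquad L=(4K+11)\log|\mathcal F|+\log\frac2\delta. \tag{5}$$

*With probability at least $1-\delta$, the output of Algorithm 1 satisfies both of the following for every policy $\pi^\circ$:*

$$J(\pi^\circ)-J(\widehat\pi)\le22H\sqrt{C(\pi^\circ)}\,\zeta+(2+\log A)H\eta+\frac{8H^5}{\eta K}, \tag{6}$$

$$J(\pi^\circ)-J(\widehat\pi)\le22H\sup_\pi\sqrt{C(\pi)}\,\zeta+(2+\log A)H\eta. \tag{7}$$

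Given $\varepsilon\in(0,1)$ and $C\ge1$, choose

$$\zeta=\frac{\varepsilon}{66H\sqrt C},\qquad \eta=\frac{\varepsilon}{3H(2+\log A)},\qquad K=\Big\lceil\frac{24H^5}{\eta\varepsilon}\Big\rceil.$$

By (6), the return of $\widehat\pi$ is at most $\varepsilon$ below that of every policy with $C(\pi^\circ)\le C$, using

$$n=O\Big(\frac{C\,H^{10}\log A\,\log(|\mathcal F|/\delta)}{\varepsilon^4}\Big)$$

rollouts. If $C_{\rm all}\le C$, then (7) with $K=1$ reduces this to $O(CH^4\varepsilon^{-2}\log(|\mathcal F|/\delta))$. We do not claim that the powers of $H$, or the exponent $4$ of $1/\varepsilon$, are optimal.

The required accuracy $\xi$ is of order $\varepsilon^2/(H^4\sqrt C\log A)$. The bounds are therefore polynomial for every class with polynomial supremum-norm entropy. Examples are linear classes, bounded neural networks, and the Hölder classes of [1] with fixed dimension and smoothness.

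**Theorem 4 (unknown behavior policy).** *Suppose Assumption 1 holds, $\tau=d^b\otimes b$, and (5) holds with $K=1$. For an absolute constant $c$, with probability at least $1-2\delta$, the output of Algorithm 2 satisfies*

$$\sup_\pi J(\pi)-J(\widehat\pi)\le cH^2\big(C_{\rm all}\,\zeta+\sqrt{C_{\rm all}}\,\eta\log A\big).$$

Thus $O(C_{\rm all}^2H^6\varepsilon^{-2}\log(|\mathcal F|/\delta))$ tuples $(s,a,R,s',a')$ suffice.

**Theorem 5 (length $m$ is necessary).** *Fix $m\ge2$, $\gamma\in(0,1)$ and $n\ge1$. There are a class $\mathcal F$ of two functions and a family of finite two-action MDPs with sampling distributions such that the following hold.*

1. *In every instance, $\mathcal F$ is $m$-step complete and $C_{\rm all}\le4(m+2)$.*
2. *Let a learner observe $n$ rollouts of length at most $m-1$, each starting from a fresh draw from $\tau$ and using an adaptively chosen policy. On some instance, with probability at least $1/3$, its output is suboptimal by at least $(1-\gamma)\gamma^{2m}/16$.*

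For $H=m$, the loss is at least $1/(256m)$, however large $n$ is. By Theorem 3, one batch of polynomially many uniformly random rollouts of length $m$ solves the same instances.

Two ideas drive the upper bounds. First, where actions matter, a small state-dependent bonus can be reproduced exactly by changing the policy. Realizability then describes the value of $b$ under *every* bonus supported there, so policy evaluation errors can be tested with behavior data. This builds on the observation of Weisz et al. [17], used in [11], that linearly realizable MDPs become linear once states with nearly equivalent actions are skipped.

Second, following $b$ at unimportant states can move a covered policy outside the data. We repair this by charging for deviations from $b$. The optimal value under any such charge is still the value of a policy, and an average of $K$ charges of the form $|De|$ protects against all errors that the data cannot detect. The proofs are in the supplementary material below.

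# Supplementary Material

Put $\xi'=10\xi/\kappa$. Condition (5) gives

$$\xi\le\xi'\le\frac{\zeta}{4H},\qquad \xi\le\frac\eta4,\qquad \frac{12H^3\xi}{\eta}\le\frac{H\zeta}4. \tag{8}$$

## A Penalized Values and Bonuses

**Lemma 6.** *For $z,z'\in\mathbb R^{\mathcal A}$:*

1. $\max\{0,\ \max_az_a-(2+\log A)\eta\}\le\psi(z)\le(\max_az_a-\eta)_+$.
2. $\psi(z)\le\langle\nabla\psi(z),z\rangle$, *and* $\nabla\psi(z)=0$ *if* $\max_az_a\le\eta$.
3. $\|\nabla\psi(z')-\nabla\psi(z)\|_1\le\|z'-z\|_\infty/\eta$.

*Proof.* We have $\max z-\eta\log A\le\sigma(z)\le\max z$ and

$$(y-3\eta/2)_+\le\int_{-\infty}^y\theta\le(y-\eta)_+.$$

This proves part 1.

The function $\psi$ is convex, $\psi(0)=0$, and $\nabla\psi(z)=\theta(\sigma(z))\,p$, where $p$ is the softmax of $z/\eta$. This proves part 2.

For part 3, let $\Delta=z'-z$ and $\|y\|_\infty\le1$. The Lipschitz function $t\mapsto\langle\nabla\psi(z+t\Delta),y\rangle$ has derivative bounded almost everywhere in absolute value by

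$$\frac{|\mathbb E_p\Delta|\,|\mathbb E_py|+|\mathrm{Cov}_p(\Delta,y)|}{\eta}\le\frac{\sqrt{\mathbb E_p\Delta^2\ \mathbb E_py^2}}\eta\le\frac{\|\Delta\|_\infty}\eta.$$

Integrate over $t\in[0,1]$ and take the supremum over $y$. ∎

For bounded $\lambda\ge0$, consider the regularized Bellman equation (compare [18])

$$Q_\lambda=r+\gamma PV_\lambda,\qquad V_\lambda=bQ_\lambda+\psi(DQ_\lambda-\lambda). \tag{9}$$

At each state, the gradient of $bQ+\psi(DQ-\lambda)$ in $Q$ is the probability vector $\pi_{Q,\lambda}$. So (9) is the fixed point equation of a $\gamma$-contraction and has a unique bounded solution. Define

$$\Omega_\lambda=\{s:\max_a|DQ_\lambda(s,a)|\ge\eta/2\}.$$

For a bounded bonus $u$ on $\mathcal S$, let $Q[u]$ be the bounded solution of

$$Q[u]=r+\gamma P\big(bQ[u]+u\big).$$

Then $Q[u]=Q^b+Gu$, where $G=\sum_{t\ge0}(\gamma P_b)^t\gamma P$ is linear and $\|Gu\|_\infty\le\gamma H\|u\|_\infty$.

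**Lemma 7 (bonuses are realizable).** *If $|v|\le1$ and $v$ vanishes outside $\Omega_\lambda$, there are policies $\pi_+,\pi_-$ with*

$$Q[v]=Q^b+\frac{Q^{\pi_+}-Q^{\pi_-}}\kappa.$$

*Proof.* Call $u$ feasible if $\min_aDQ[u]\le u\le\max_aDQ[u]$ at every state. For such $u$, mixing a maximizing and a minimizing action gives a policy with $\pi Q[u]=bQ[u]+u$. Then $Q[u]=T_\pi Q[u]$, so $Q[u]=Q^\pi$. The interval in the definition of feasibility always contains zero.

Put $u=\psi(DQ_\lambda-\lambda)$ and $\Gamma=\max_aDQ_\lambda$. Then $Q[u]=Q_\lambda$, and $0\le u\le(\Gamma-\eta)_+$ by Lemma 6.

Let $\varsigma=1$ where $\Gamma\ge\eta/2$, let $\varsigma=-1$ on the rest of $\Omega_\lambda$, and let $\varsigma=0$ elsewhere. We claim that $u'=u+\kappa\varsigma y$ is feasible for every measurable $y:\mathcal S\to[0,1]$. Note that

$$\|DQ[u']-DQ_\lambda\|_\infty\le2\kappa\gamma H\le\eta/2-\kappa.$$

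There are three cases.

- Where $\varsigma=1$, we have $0\le u'\le\Gamma-\eta/2+\kappa\le\max_aDQ[u']$.
- Where $\varsigma=-1$, we have $u=0$ and $\min_aDQ_\lambda\le-\eta/2$. Hence $\min_aDQ[u']\le-\kappa\le u'\le0$.
- Where $\varsigma=0$, we have $u'=0$.

Apply the claim to the positive and negative parts of $\varsigma v$. The two resulting bonuses differ by $\kappa v$, so their policies satisfy $Q^{\pi_+}-Q^{\pi_-}=\kappa Gv$. ∎

Taking $y=0$ in this proof shows that $Q_\lambda$ is itself the action-value function of a policy. It is therefore within $\xi$ of $\mathcal F$.

Call $\pi$ *testable* if it equals $b$ outside $\Omega_\lambda$ for some bounded $\lambda\ge0$. The learner need not know which candidates are testable.

## B What the Tests Certify

For a policy $\pi$ and $f\in\mathcal F$, define

$$e_{\pi,f}=f-Q[(\pi-b)f].$$

Then $\|e_{\pi,f}\|_\infty\le1+\gamma H=H$. Direct substitution gives

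$$(I-\gamma P_b)e_{\pi,f}=f-T_\pi f,\qquad 
\mathbb E[Z_{\pi,f}\mid x_0]=(I-\gamma^\ell P_b^\ell)\,e_{\pi,f}(x_0). \tag{10}$$

Also $|Z_{\pi,f}|\le\beta H$, since each temporal difference lies in $[-1,1]$. These facts remain true for the modified statistic of Section 3.3.

**Lemma 8.** *Suppose Assumptions 1 and 2 and condition (5) hold. Fix a set of at most $|\mathcal F|^{4K+1}$ policies. With probability at least $1-\delta$, the following hold for every $\pi$ in this set and every $f\in\mathcal F$.*

1. *If $\|f-Q^\pi\|_\infty\le\xi$, then $f$ passes for $\pi$.*
2. *If $\pi$ is testable and $f$ passes for $\pi$, there is $\tilde e\in\mathcal E$ with $\|\tilde e-e_{\pi,f}\|_\infty\le\xi'$ and*
$$\mu^{\pi'}(|\tilde e|)\le5\sqrt{C(\pi')}\,\zeta\quad\text{for all policies }\pi'.$$
*Under (S), also $\|\tilde e\|_\tau\le4\zeta$.*

*Proof.* Let $X=wZ_{\pi,f}-\beta w^2/8$, with $w$ evaluated at $x_0$. Then $|X|\le\frac98\beta H|w|$. There are at most $|\mathcal F|^{4K+11}$ triples $(\pi,f,w)$. By Bernstein's inequality, with probability at least $1-\delta$ all of them satisfy

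$$|\mathbb E_nX-\mathbb EX|\le2\beta H\|w\|_\tau\sqrt{\frac Ln}+\frac{2\beta H^2L}n\le\beta\Big(\frac{\|w\|_\tau^2}{16}+\zeta^2\Big). \tag{11}$$

*Part 1.* Here $\|f-T_\pi f\|_\infty\le2\xi$, so

$$\mathbb E[wZ_{\pi,f}]\le2\beta H\xi\|w\|_\tau\le\beta(\|w\|_\tau^2/16+\zeta^2).$$

Together with (11), this gives (4).

*Part 2.* Passing and (11) imply

$$\mathbb E[wZ_{\pi,f}]\le\beta\big(3\|w\|_\tau^2/16+3\zeta^2\big)\qquad\text{for all }w\in\mathcal W. \tag{12}$$

Write $e=e_{\pi,f}$. Lemma 7 applies to $v=(\pi-b)f$ and gives

$$e=f-Q^b-(Q^{\pi_+}-Q^{\pi_-})/\kappa. \tag{13}$$

Replace the three value functions by approximations in $\mathcal F$ and truncate. This yields $\tilde e\in\mathcal E$ with $\|\tilde e-e\|_\infty\le3\xi/\kappa$.

Under (S), take $w=\tilde e$. Jensen's inequality gives $\|\gamma P_bw\|_\tau\le\sqrt\gamma\|w\|_\tau$, as in the analysis of on-policy temporal difference learning [19]. Since $1-\sqrt\gamma\ge\beta/2$ and $\beta H=1$, (10) yields

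$$\mathbb E[wZ_{\pi,f}]\ge\beta\big(\|w\|_\tau^2/2-2H\xi'\|w\|_\tau\big). \tag{14}$$

Under (M), the function $\gamma^mP_b^me$ is obtained by applying $(T_b)^m$ to each of the four functions in (13). Each image is within $2\xi$ of $\mathcal F$. Hence $\gamma^mP_b^me$ is within $7\xi/\kappa$ of some $\tilde e'\in\mathcal E$. Put

$$h=(I-\gamma^mP_b^m)e/\beta,\qquad w=[(\tilde e-\tilde e')/\beta]_H.$$

We have $|h|\le H$ by (10), so $\|w-h\|_\infty\le\xi'/\beta\le H\xi'$. Since $\mathbb E[wZ_{\pi,f}]=\beta\,\tau(wh)$, inequality (14) holds again.

In both cases, $2H\xi'\|w\|_\tau\le\|w\|_\tau^2/16+\zeta^2$ by (8). Combining (12) and (14) gives $\|w\|_\tau\le4\zeta$.

Under (S), Cauchy–Schwarz finishes the proof. Under (M), use $e=\beta\sum_k\gamma^{mk}P_b^{mk}h$ to obtain

$$\mu^{\pi'}(|\tilde e|)\le\bar\mu^{\pi'}(|h|)+\xi'\le\sqrt{C(\pi')}\,(4\zeta+H\xi')+\xi'\le5\sqrt{C(\pi')}\,\zeta.\qquad∎$$

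## C A Sparse Penalty

Fix a comparator $\pi^\circ$ with $C^\circ=C(\pi^\circ)<\infty$. Define

$$\mathcal E^\circ=\{e\in\mathcal E:\mu^{\pi^\circ}(|e|)\le5\sqrt{C^\circ}\zeta\},\qquad 
\mathcal J(g,\lambda;e)=J(\pi_{g,\lambda})-H\,d^{\pi_{g,\lambda}}\big(\langle\omega_{g,\lambda},|De|\rangle\big).$$

The set $\mathcal E^\circ$ contains zero.

Let $\Phi(\lambda)=\nu(V_\lambda)$. Apply (2) with $V=V_\lambda$, first to $\pi^\circ$ and then to $\pi_{Q_\lambda,\lambda}$. Parts 1 and 2 of Lemma 6 give, respectively,

$$\Phi(\lambda)\ge J(\pi^\circ)-H\,d^{\pi^\circ}(\pi^\circ\lambda)-(2+\log A)H\eta, \tag{15}$$

$$J(\pi_{Q_\lambda,\lambda})\ge\Phi(\lambda)+H\,d^{\pi_{Q_\lambda,\lambda}}\big(\langle\omega_{Q_\lambda,\lambda},\lambda\rangle\big). \tag{16}$$

We also need to replace $Q_\lambda$ by some $g\in\mathcal F$ within distance $\xi$. By Lemma 6, this changes $\omega$ by at most $2\xi/\eta$ and $\pi$ by at most $4\xi/\eta$, in $\ell_1$ at every state. The resolvent identity gives

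$$\|d^\pi-d^{\pi'}\|_1\le\gamma H\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.$$

So the measures $d^\pi\otimes\pi$ and $d^\pi\otimes\omega$ each change by at most $4H\xi/\eta$ in norm. Since $0\le Hr\le1$ and $|De|\le2H$,

$$|\mathcal J(g,\lambda;e)-\mathcal J(Q_\lambda,\lambda;e)|\le12H^3\xi/\eta\le H\zeta/4\qquad\text{for all }e\in\mathcal E. \tag{17}$$

**Lemma 9.** *There are $e_1,\dots,e_K\in\mathcal E^\circ$ such that $\lambda=K^{-1}\sum_i|De_i|$ satisfies, for every $e\in\mathcal E^\circ$,*

$$\mathcal J(Q_\lambda,\lambda;e)\ge J(\pi^\circ)-10H\sqrt{C^\circ}\zeta-(2+\log A)H\eta-\frac{8H^5}{\eta K}.$$

*Proof.* We use an exchange argument of the kind familiar from sparse convex optimization [20]. Choose $\lambda$ to minimize $\Phi$ among the finitely many penalties of the stated form. Write $\pi=\pi_{Q_\lambda,\lambda}$ and $\omega=\omega_{Q_\lambda,\lambda}$.

Let $\lambda'=\lambda+\Delta\ge0$ and $U=V_{\lambda'}-V_\lambda$. Equation (9) gives $\|U\|_\infty\le\gamma\|U\|_\infty+\|\Delta\|_\infty$. Hence the argument $DQ_\lambda-\lambda$ of $\psi$ changes by at most

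$$(2\gamma H+1)\|\Delta\|_\infty\le2H\|\Delta\|_\infty.$$

Part 3 of Lemma 6 now gives

$$U\le\gamma\,\pi PU-\langle\omega,\Delta\rangle+2H^2\|\Delta\|_\infty^2/\eta.$$

Iterating this inequality and integrating against $\nu$,

$$\Phi(\lambda')-\Phi(\lambda)\le-H\,d^\pi(\langle\omega,\Delta\rangle)+2H^3\|\Delta\|_\infty^2/\eta.$$

For $e\in\mathcal E^\circ$, take $\Delta=(|De|-|De_i|)/K$. The left side is nonnegative by minimality, and $\|\Delta\|_\infty\le2H/K$. Summing over $i=1,\dots,K$ gives

$$H\,d^\pi(\langle\omega,|De|\rangle)\le H\,d^\pi(\langle\omega,\lambda\rangle)+\frac{8H^5}{\eta K}.$$

By (16), $\mathcal J(Q_\lambda,\lambda;e)\ge\Phi(\lambda)-8H^5/(\eta K)$. Finally, apply (15) with

$$d^{\pi^\circ}(\pi^\circ|De_i|)\le2\mu^{\pi^\circ}(|e_i|)\le10\sqrt{C^\circ}\zeta.\qquad∎$$

## D Proofs of the Upper Bounds

### Proof of Theorem 3

Since $|\Pi|\le|\mathcal F|^{4K+1}$, we may work on the event of Lemma 8 for $\Pi$. Part 1 gives $\underline J(\pi)\le J(\pi)+\xi$ for every candidate, whether testable or not. Therefore

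$$J(\widehat\pi)\ge\max_{\pi\in\Pi}\underline J(\pi)-\xi. \tag{18}$$

Let $\lambda$ be any penalty in the definition of $\Pi$, and take $g\in\mathcal F$ within $\xi$ of $Q_\lambda$. Outside $\Omega_\lambda$ we have $Dg-\lambda\le\eta/2+2\xi\le\eta$. By Lemma 6, the candidate $\pi=\pi_{g,\lambda}$ is testable.

Suppose $f$ passes for $\pi$. Put $v=(\pi-b)f$ and $e=e_{\pi,f}$. Apply (2) with $V=bQ[v]+v=\pi f-be$ to obtain

$$\nu(\pi f)=J(\pi)+H\,d^\pi(\langle\omega_{g,\lambda},De\rangle)+\nu(be).$$

Take $\tilde e$ from Lemma 8, so that $\tilde e\in\mathcal E^\circ$. Since $\nu\le Hd^{\pi^\circ}$,

$$\nu(b|\tilde e|)\le2H\mu^{\pi^\circ}(|\tilde e|)\le10H\sqrt{C^\circ}\zeta.$$

Replacing $e$ by $\tilde e$ costs at most $(2H+1)\xi'\le3\zeta/4$. Thus

$$\nu(\pi f)\ge\mathcal J(g,\lambda;\tilde e)-10H\sqrt{C^\circ}\zeta-3\zeta/4. \tag{19}$$

For (6), choose $\lambda$ by Lemma 9. That lemma, (17) and (19) bound $\nu(\pi f)$ from below for every passing $f$. Then (18) gives (6), because $H\zeta/4+3\zeta/4+\xi\le2H\sqrt{C^\circ}\zeta$.

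For (7), choose $\lambda=0$. Equations (15), (16) and (17), the last with $e=0$, give

$$J(\pi)\ge J(\pi^\circ)-(2+\log A)H\eta-H\zeta/4.$$

Since $\omega_{g,0}\le\pi$ entrywise,

$$H\,d^\pi(\langle\omega_{g,0},|D\tilde e|\rangle)\le2H\mu^\pi(|\tilde e|)\le10H\sqrt{C(\pi)}\,\zeta.$$

Substituting into (19) and using (18) proves (7). The event of Lemma 8 does not depend on $\pi^\circ$, so both bounds hold for all comparators simultaneously. ∎

### Proof of Theorem 4

Write $C=C_{\rm all}$. The distribution $\tau=d^b\otimes b$ satisfies (S). For any policies $\pi,\pi'$, the measures $\tau P_\pi^j$ and $d^\pi\otimes\pi'$ are mixtures of the laws in (1), so they are at most $C\tau$.

Apply Lemma 8 to $\{\pi_g:g\in\mathcal F\}$. By Bernstein's inequality, except on a further event of probability $\delta$, all $f,g\in\mathcal F$ satisfy

$$\big|\mathbb E_n(f-g)^2-\|f-g\|_\tau^2\big|\le\tfrac12\|f-g\|_\tau^2+\zeta^2. \tag{20}$$

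*A small score gives a good policy.* For any $g\in\mathcal F$, part 1 of Lemma 8 and (20) give

$$\Delta_g:=\|g-Q^{\pi_g}\|_\tau\le2\rho(g)+3\zeta.$$

Let $\bar\pi_g$ be greedy for $g$. We have $\max_ag-2\eta\le\pi_gg\le\bar\pi_gg$. Applying (2) with $V=\pi_gQ^{\pi_g}$ gives, for every $\pi^\circ$,

$$J(\pi^\circ)-J(\pi_g)\le2H\eta+2H\sqrt C\Delta_g,\qquad J(\pi_g)-J(\bar\pi_g)\le2H\sqrt C\Delta_g. \tag{21}$$

*Some score is small.* Let $(Q_0,V_0)$ solve (9) with $\lambda=0$, and take $g\in\mathcal F$ within $\xi$ of $Q_0$. Where $\max_ag-\min_ag>2\eta$, the corresponding range of $Q_0$ exceeds $\eta$. Such states belong to $\Omega_0$, so $\pi_g$ is testable.

Both $\pi_gQ_0$ and $V_0$ lie between $\max_aQ_0-(3+\log A)\eta$ and $\max_aQ_0$. By contraction,

$$\|Q^{\pi_g}-g\|_\infty\le(4+\log A)H\eta.$$

If $f$ passes for $\pi_g$, Lemma 8 gives $\|e_{\pi_g,f}\|_\tau\le5\zeta$. By (10),

$$f-Q^{\pi_g}=\sum_{j\ge0}(\gamma P_{\pi_g})^j(I-\gamma P_b)e_{\pi_g,f}.$$

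On $L^2(\tau)$, each $P_{\pi_g}^j$ has norm at most $\sqrt C$, and $I-\gamma P_b$ has norm at most $2$. Hence $\|f-Q^{\pi_g}\|_\tau\le10H\sqrt C\zeta$. By (20),

$$\rho(g)=O\big(H\sqrt C\zeta+H\eta\log A\big).$$

The minimizer of $\rho$ obeys the same bound, and (21) finishes the proof. ∎

## E Proof of Theorem 5

We extend the planted-subset construction of Foster et al. [5]. The new feature is a separate family of decoys for each starting layer, timed so that the informative reward falls just outside every rollout.

**The instances.** Let $N=3mn^2$ and $q=(1-\gamma)\gamma^m$. The states are:

- an initial state $s_{\rm in}$, a rewarding state $s_{\rm r}$, and an absorbing state $\bot$;
- layers $j=1,\dots,m-1$, where layer $j$ has $(j+1)N$ states;
- chains $z_{k,1},\dots,z_{k,k}$ for $k=1,\dots,m-1$.

An instance is specified by a bit $\iota\in\{0,1\}$ and a partition of each layer $j$ into blocks $B_{j,0},\dots,B_{j,j}$ of size $N$. Put $p=3/8+\iota/4$. Moving to a block means drawing a uniform state from it. Actions matter only at $s_{\rm in}$, and unspecified rewards are zero.

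- At $s_{\rm in}$, action 1 moves to $B_{1,0}$. Action 2 pays $\gamma^mq/2$ and moves to $\bot$.
- For $j<m-1$, states in $B_{j,k}$ move to $B_{j+1,k}$.
- States in $B_{m-1,0}$ move to $s_{\rm r}$ with probability $p$, and otherwise to $\bot$.
- For $k\ge1$, states in $B_{m-1,k}$ move to $z_{k,1}$, $s_{\rm r}$ and $\bot$ with probabilities $1/2$, $3/4-p$ and $p-1/4$.
- State $s_{\rm r}$ pays $q$ and moves to $\bot$.
- Each chain is traversed in order. Its last state $z_{k,k}$ pays $\iota q\gamma^{1-k}$ and moves to $\bot$.

All rewards lie in $[0,1-\gamma]$.

To sample from $\tau$, choose uniformly among $s_{\rm in},s_{\rm r},\bot$ and the $m-1$ layers. If layer $j$ is chosen, draw uniformly from $B_{j,0}\cup B_{j,j}$. The action is uniform.

**Concentrability.** From $s_{\rm in}$, a policy can reach only $s_{\rm r}$, $\bot$ and the blocks $B_{j,0}$. Within each block, its state is uniform. Thus $C_{\rm all}\le4(m+2)$.

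**Completeness.** The value of $z_{k,1}$ is $\iota q$, and $\iota/2+3/4-p=p$. Every state of layer $j$ therefore has value $\gamma^{m-j}qp$, whatever its block. As $s_{\rm in}$ is never re-entered, $Q^\pi$ is a function $f_\iota$ that depends on neither the policy nor the partitions.

Set $\mathcal F=\{f_0,f_1\}$. After $m$ transitions from any state, the process is in $\{s_{\rm r},\bot\}$, where $f_0$ and $f_1$ agree. Hence $(T_\pi)^mf=f_\iota$ for both $f\in\mathcal F$.

**Indistinguishability.** Draw the partitions independently and uniformly. Consider a modified experiment in which draws from each block are made without replacement. A rollout visits each layer at most once, so the two experiments can be coupled to agree except with probability

$$\frac{mn^2}{2N}=\frac16.$$

In the modified experiment, each new layer state is uniform among the unseen states of that layer. By symmetry, this holds conditionally on the past and on the block from which it is drawn. The observed identities of layer states therefore reveal nothing about their blocks.

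A rollout from $s_{\rm in}$ with action 1 ends before it leaves layer $m-1$. A rollout from layer $j$ starts in $B_{j,0}$ or $B_{j,j}$ with equal probability. Its exit state is thus $s_{\rm r}$, $\bot$ or $z_{j,1}$ with probabilities $3/8$, $3/8$ and $1/4$, for either value of $\iota$. It can reach $z_{j,j}$ only at time $m-1$, and the reward at that time is not recorded. All other observations are independent of $\iota$. Consequently the whole transcript has the same law under both bits, even for an adaptive learner.

The two actions at $s_{\rm in}$ differ in value by $\gamma^mq/8$, and $\iota$ determines which is better. For one value of $\iota$, with probability at least $1/2$ in the modified experiment, the output puts weight at least $1/2$ on the worse action. In the original experiment this probability is at least $1/3$. The same bound then holds for some fixed choice of partitions, and on this event the loss is at least $\gamma^mq/16=(1-\gamma)\gamma^{2m}/16$. ∎
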